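# Counting the local minima that extremum seeking does not even out

Claude

*Autonomous unpublished manuscript*

### Learning dynamics on a Brownian objective function

**Abstract.** The learning dynamics of a scalar extremum seeking system are a gradient descent on a function $L_\omega$, in which local minima of the objective may be evened out. We ask how many minima are left when the objective has local minima in every interval. We study $\dot x=\sqrt\omega\cos(\omega t+F(x))$, where $F$ is the sum of a $\mathcal C^1$ trend, $\sigma$ times a Brownian motion, and an independent offset without atoms. We assume $\omega\ge\sigma^4/4$, which makes solutions unique. Almost surely, $L_\omega$ then has finitely many local minima in every bounded interval, and each of them attracts the learning dynamics superlinearly. For a linear trend of slope $\mu$, we give an exact formula for the number of minima per unit length. This number is asymptotic to

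$$\sqrt{\frac{3}{32\pi}}\;\frac{\omega^{3/4}}{\sigma}\,\exp\Big(-\frac{3\pi^2\mu^2}{32\,\sigma^2\sqrt\omega}\Big)$$

as $\sigma\omega^{-1/4}\to0$ with the exponent bounded. First-order averaging cannot give this law, since the averaged model has an infinite mean number of critical points in every interval.

## 1 Introduction

Extremum seeking (ES) minimizes a function $F$ that is known only through measurements. A periodic dither makes the state oscillate, and the measured values turn this oscillation into a slow drift. Wildhagen, Michalowsky, Feiling and Ebenbauer [1] call the motion from one dither period to the next the *learning dynamics* (LD). They write the LD as a gradient descent on a function $L_\omega$ that depends on the dither frequency $\omega$, and approximate its gradient by a weighted average of $F'$. They conclude that ES can even out local minima, and illustrate this on a quadratic function with one bump.

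The classical stability results for ES rest on averaging or on Lie bracket approximations [2, 3, 4]. Conditions under which ES passes local extrema are given in [5, 6]. For locally Lipschitz objectives, [7] identifies the averaged system with the gradient flow of a smoothed objective. Without averaging theorems, [8] shows for smooth scalar objectives that bounded solutions approach periodic ones, and gives conditions for a single periodic solution to attract a prescribed interval. These works do not count the minima that remain when the smoothing is incomplete.

This suggests a question: *if $F$ has local minima on every scale, how many local minima does $L_\omega$ have?* We answer it for the bounded scheme of [4] and for an objective perturbed by Brownian motion. Two answers seem plausible. The state sweeps an interval of length about $2\omega^{-1/2}$, so one might expect of the order of $\omega^{1/2}$ minima per unit length. The averaged gradient, on the other hand, has an infinite mean number of zeros. The true order is $\omega^{3/4}$.

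The paper makes three contributions. All concern the exact LD, under the assumptions stated in the abstract.

First, we show that the critical points of $L_\omega$ are isolated and that $L_\omega''=1$ at every local minimum. The unit step of the LD is therefore the step of Newton's method at the minimum, and convergence is superlinear, although $F$ is nowhere differentiable.

Second, for a linear trend, we express the density of the minima through the solution of one linear parabolic equation. The formula holds at every frequency at which solutions are unique.

Third, we determine the asymptotic density, including its constant and its dependence on the slope.

The method is to use the state as the independent variable. Near a turning point, the ES system then becomes a perturbed Loewner equation. Our bound on $\omega$ corresponds to the known transition of Schramm–Loewner evolution (SLE) at $\kappa=4$ [9, 10], and our turning maps are analogues of its conformal weldings [11]. The proofs use no result on SLE. Rice formulas have been used to count fixed points and limit cycles of smooth random systems [12, 13], and fixed points of other random homeomorphisms are studied in [14, 15]. Our turning maps have derivative zero almost everywhere, so we prove a Rice formula for singular monotone functions.

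Section 2 introduces the tools, and Section 3 states the problem and the results. Section 4 gives examples and Section 5 a summary. The proofs are in the Appendix.

## 2 Preliminaries and Methods

### 2.1 Notation

We write $J=(-\frac\pi2,\frac\pi2)$, and $\partial_1,\partial_2$ for partial derivatives with respect to the first and second argument. Probability and expectation are $\mathbb P$ and $\mathbb E$, and a.s. means almost surely. An isolated zero of a continuous function is an *upcrossing* if the sign changes there from negative to positive, and a *downcrossing* in the opposite case.

### 2.2 Diffusions and Parabolic Equations

Besides Itô calculus and the theorems of Cameron–Martin and Girsanov, we use two standard facts.

*Exit through an endpoint* [16, Section 5.5]. Let $\mathrm dp=\beta(p)\,\mathrm d\xi+\varepsilon\,\mathrm dW$ on $J$, with $\beta$ smooth and an a.s. finite exit time. Then $p$ exits through a given endpoint with positive probability if and only if the scale density $\exp(-2\varepsilon^{-2}\int_0^p\beta)$ is integrable near that endpoint.

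*Interior estimate* [17, Chapter 3]. Let $U_t+a_2U_{\zeta\zeta}+a_1U_\zeta=0$ on a rectangle, where $a_1,a_2$ are bounded and Lipschitz and $a_2$ has a positive lower bound. On a smaller concentric rectangle, the Hölder norms of $U_t,U_\zeta,U_{\zeta\zeta}$ are at most $C\sup|U|$. The constant depends only on the rectangles and on the bounds for the coefficients. In particular, a bounded pointwise limit of solutions is a solution, and the derivatives converge. By a monotone class argument, the mean of bounded Borel boundary data under the exit distribution of the associated diffusion is also a solution. It is smooth if the coefficients are.

### 2.3 Strokes

For continuous $f:\mathbb R\to\mathbb R$, consider

$$\frac{\mathrm d\xi}{\mathrm ds}=\cos\psi,\qquad \psi=s+f(\xi). \tag{1}$$

Solutions exist for all $s$ by Peano's theorem. While $\xi$ increases, we write $\psi=p+2\pi k$ with $p\in J$. While it decreases, we write $\psi=\pi-q+2\pi k$ with $q\in J$. As functions of $\xi$, these phases satisfy

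$$\mathrm dp=\sec p\,\mathrm d\xi+\mathrm df,\qquad \mathrm dq=\sec q\,\mathrm d\xi-\mathrm df \tag{2}$$

in integrated form. A maximal solution with values in $J$ is called a *forward stroke* for the first equation and a *backward stroke* for the second. Strokes depend only on the increments of $f$.

Along a forward stroke, $S=p-f$ is the time modulo $2\pi$, and $S'=\sec(S+f(\xi))$. The right-hand side is smooth in $S$. Hence exactly one forward stroke passes through each point of $\mathbb R\times J$, and forward strokes do not cross. Moreover, $S$ is $\mathcal C^1$ in $\xi$ and in the initial value, with positive partial derivatives. Since $S$ is monotone, $p$ has a limit at each finite end of its interval, and the limit is $\pm\frac\pi2$. The same holds for backward strokes, with $-f$ in place of $f$.

We call $f$ *regular* if every stroke is defined on a bounded interval and runs from $-\frac\pi2$ at its left end to $\frac\pi2$ at its right end. Let $b_+(p)$ be the right end of the forward stroke through $(0,p)$, and $b_-(q)$ that of the backward stroke through $(0,q)$.

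**Lemma 1.** Let $f$ be regular.

(i) Exactly one solution of (1) passes through each point $(s,\xi)$. It runs alternately through complete forward and backward strokes, and $\psi$ gains $\pi$ on each.

(ii) For each type of stroke, every real number is the right end of exactly one stroke and the left end of exactly one stroke.

(iii) The maps $b_\pm$ are decreasing homeomorphisms from $J$ onto intervals $(0,\beta_\pm)$.

### 2.4 Turning Maps

Let $f$ be regular. The *right turning map* is $r=b_-^{-1}\circ b_+$. A solution that passes $0$ to the right with phase $p$ comes back with phase $q=r(p)$. This map is an increasing homeomorphism between two subintervals of $J$ with right endpoint $\frac\pi2$, at least one of which is $J$. We extend $r$ and $r^{-1}$ by the value $-\frac\pi2$ to continuous functions on $J$. Then, for $p,q\in J$,

$$r(p)>q\iff b_+(p)<b_-(q). \tag{3}$$

The *left turning map* $\ell$ is defined in the same way: $\ell(p)=q$ if the two strokes have the same left end. We extend $\ell$ and $\ell^{-1}$ by the value $\frac\pi2$. The reflection $(\xi,p,q)\mapsto(-\xi,-p,-q)$ maps the strokes of $f$ to those of $\tilde f(\xi)=-f(-\xi)$. Therefore

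$$\ell(p)=-\tilde r(-p), \tag{4}$$

where $\tilde r$ is the right turning map of $\tilde f$.

We call a $2\pi$-periodic solution of (1) a *cycle*. On a cycle, $\psi$ gains $2\pi$ per period. Thus cycles correspond one-to-one to pairs of a forward and a backward stroke with the same two ends. The cycles that have $0$ in the interior of their range correspond to the zeros of $\ell-r$. Their return maps at $\xi=0$ are $\ell^{-1}\circ r$ in the variable $p$ and $r\circ\ell^{-1}$ in the variable $q$. An upcrossing of $\ell-r$ gives an attracting cycle, and a downcrossing gives a repelling one.

## 3 Main Results

### 3.1 Learning Dynamics on a Rough Objective

Consider the ES system

$$\dot x=\sqrt\omega\,\cos\big(\omega t+F(x)\big). \tag{5}$$

It belongs to the class in [1, 3], with vector fields $g_1=-\sin F$, $g_2=\cos F$ and dithers $\sqrt\omega\sin\omega t$, $\sqrt\omega\cos\omega t$. Let $T=2\pi/\omega$. If solutions are unique, the period map $P:x(0)\mapsto x(T)$ is an increasing homeomorphism of $\mathbb R$. The LD $x_k=x(kT)$ then satisfy

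$$x_{k+1}=x_k-L_\omega'(x_k),\qquad L_\omega(x)=\int_0^x\big(z-P(z)\big)\,\mathrm dz. \tag{6}$$

This is the function of [1], with the sign chosen so that its minima attract. We use the following assumptions.

*A1:* $F(x)=F_0+G(x)+\sigma B(x)$. Here $\sigma>0$, the trend $G\in\mathcal C^1$ is deterministic, $B$ is a two-sided standard Brownian motion, and $F_0$ is independent of $B$ and has no atoms.

*A2:* $\omega\ge\sigma^4/4$.

*A3:* $G(x)=\mu x$ with $\mu\in\mathbb R$.

The objective is drawn once, and there is no measurement noise. Its local minima are a.s. dense. The offset $F_0$ amounts to a random dither phase. It only serves to ensure that no periodic solution turns exactly at the sampling times $kT$.

**Proposition 1.** Under A1 and A2, a.s. exactly one solution of (5) passes through every point $(t,x)$. If A1 and A3 hold and $\omega<\sigma^4/4$, this a.s. fails.

The first theorem describes what is left of the local minima of $F$.

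**Theorem 1.** Suppose that A1 and A2 hold. Then a.s.:

(i) $L_\omega$ has finitely many critical points in every bounded interval. Each is a strict local minimum or a strict local maximum.

(ii) At every local minimum $x^*$ of $L_\omega$, the derivative $P'(x^*)$ exists and is zero. Equivalently, $L_\omega''(x^*)=1$.

(iii) Every bounded, nonconstant solution of (6) converges to a local minimum $x^*$, and
$$\frac{x_{k+1}-x^*}{x_k-x^*}\to0.$$

The proof is in Section 6.2. Statement (ii) cannot hold for a locally Lipschitz objective, because $P^{-1}$ is then locally Lipschitz.

**Remark 1.** Let smooth functions $F_n$ converge to $F$ locally uniformly. By uniqueness and the Arzelà–Ascoli theorem, their period maps converge to $P$ locally uniformly. Their equilibria can thus accumulate only at the critical points of $L_\omega$, and by (i) every such point is a limit of equilibria. In this sense, we count the clusters of equilibria of finely rippled smooth objectives.

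### 3.2 The Density of the Remaining Minima

Under A1 and A3, the substitution $s=\omega t$, $\xi=\sqrt\omega\,x$ turns (5) into (1) with

$$f(\xi)=F_0+\varepsilon\big(\nu\xi+W(\xi)\big),\qquad \varepsilon=\frac{\sigma}{\omega^{1/4}},\qquad \nu=\frac{\mu}{\sigma\,\omega^{1/4}}, \tag{7}$$

where $W$ is a standard Brownian motion. Assumption A2 reads $\varepsilon^2\le2$. The equations (2) now describe two diffusions with opposite noise. Let

$$H(p,q)=\mathbb P\big(b_+(p)<b_-(q)\big)$$

be the probability that the first one reaches $\frac\pi2$ before the second. We will see that $H$ is smooth on $J^2$ and solves

$$\tfrac{\varepsilon^2}{2}(\partial_1-\partial_2)^2H+(\sec p+\varepsilon\nu)\,\partial_1H+(\sec q-\varepsilon\nu)\,\partial_2H=0. \tag{8}$$

**Theorem 2.** Suppose that A1–A3 hold. Let $N(X)$ be the number of local minima of $L_\omega$ between $0$ and $X$. Then $N(X)/|X|\to\rho$ a.s. as $X\to\pm\infty$, where

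$$\rho=2\sqrt\omega\int_{-\pi/2}^{\pi/2}\big|\partial_2H(p,-p)\big|\;\partial_1H(-p,p)\;\frac{\mathrm dp}{\cos p}. \tag{9}$$

Moreover, $0<\rho<\infty$.

In particular, no slope removes all minima. Under A1–A3, every solution of (6) lies between two equilibria, so Theorem 1(iii) applies to every nonconstant solution.

**Theorem 3.** Suppose that A1–A3 hold, and fix $\nu_0>0$. As $\varepsilon\to0$, uniformly for $|\nu|\le\nu_0$,

$$\rho=\big(1+o(1)\big)\sqrt{\frac{3}{32\pi}}\;\frac{\omega^{3/4}}{\sigma}\,\exp\Big(-\frac{3\pi^2}{32}\nu^2\Big). \tag{10}$$

The proofs are in Sections 6.3 and 6.4. For fixed $\sigma$ and $\mu$, formula (10) gives $\rho\sim\sqrt{3/(32\pi)}\,\omega^{3/4}/\sigma$ as $\omega\to\infty$. The number of minima per dither amplitude therefore grows like $\omega^{1/4}$. Every minimum is counted, however small its basin of attraction.

**Remark 2.** To first order in $f$, the displacement of (1) over one period is the averaged gradient

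$$-2\int_{-1}^1\sqrt{1-z^2}\;\mathrm df(\xi+z),$$

with the same semicircle kernel as in [7]. For (7), this is a continuous stationary Gaussian process in $\xi$. Its second spectral moment is $4\varepsilon^2\int_{-1}^1z^2(1-z^2)^{-1}\mathrm dz=\infty$. Such a process has an infinite mean number of crossings of every level in every interval [18, Chapter 7]. The finiteness of $\rho$ is thus a nonlinear effect.

## 4 Examples

The two examples below are derived from the theorems and use no simulation.

**Example 1 (gain and amplitude).** Consider $\dot x=A\omega\cos(\omega t+KF(x))$ with amplitude $A>0$ and gain $K>0$, and let A1 and A3 hold. The substitution $\xi=x/A$ gives (7) with $\varepsilon=K\sigma\sqrt A$ and $\nu=\mu\sqrt A/\sigma$. Averaging theory lets $K\to0$ at fixed $A$. In this limit, Theorem 3 gives a density of minima

$$\rho\sim\sqrt{\frac3{32\pi}}\;\frac{1}{K\sigma A^{3/2}}\,\exp\Big(-\frac{3\pi^2\mu^2A}{32\sigma^2}\Big).$$

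On a slope, the leading term decays exponentially in $A$ on the scale $\sigma^2/\mu^2$. This quantifies the evening out described in [1]. Halving a small gain, however, asymptotically doubles the number of minima.

**Example 2 (a rough quadratic).** Let $G(x)=\frac12x^2$ as in [1], and assume A1 and A2. We show that a.s. $L_\omega$ has finitely many critical points on the whole line, and that every nonconstant solution of (6) converges superlinearly.

Here $f(\xi)=F_0+\xi^2/(2\omega)+\varepsilon W(\xi)$. The Hölder seminorm of order $\frac14$ of $W$ on a bounded interval has all moments. By the Borel–Cantelli lemma, a.s.

$$f(\xi+h)-f(\xi)\ge\xi h/\omega-\xi^{1/8}h^{1/4}$$

for all large $\xi$ and all $h\in[0,1]$. Hence there is a random $X$ such that $f(\xi+h)-f(\xi)>\sqrt2h-\frac\pi2$ for all $\xi\ge X$ and $h\ge0$.

While $\psi\in[\frac{3\pi}4,\frac{5\pi}4]$ modulo $2\pi$, the state moves from $\xi+h$ to $\xi$ in time at most $\sqrt2h$. In the region $\xi\ge X$, the phase thus gains less than $\frac\pi2$ and cannot pass through such an interval. But $\psi=s+f(\xi)\to\infty$, since $f$ is bounded below. So no solution stays in $\xi\ge X$ forever, and by symmetry none stays far to the left. The equilibria therefore form a bounded set, and the monotone sequences $x_k$ are bounded. Theorem 1 gives both claims.

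## 5 Summary

We counted the local minima of $L_\omega$ for the bounded scalar ES scheme on a Brownian objective. For $\omega\ge\sigma^4/4$, a dense set of minima is reduced to a discrete one, and each remaining minimum attracts superlinearly. For a linear trend, the density is given by (9) and grows like $\omega^{3/4}$. We have not treated other vector fields, several variables, or the frequencies at which uniqueness fails.

## 6 Appendix

### 6.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Suppose that two different strokes of one type have the same right end. Near it, both lie in $(0,\frac\pi2)$, where $\sec$ is increasing. Their distance is then nondecreasing in $\xi$ and cannot tend to zero, a contradiction. Near a common left end, both would lie in $(-\frac\pi2,0)$. Their distance would be nonincreasing and start from zero, which is again impossible. This proves the uniqueness in (ii).

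For a solution of (1), let $O=\{s:\cos\psi\ne0\}$. This set is open. It is also dense, since on an interval in its complement $\xi$ would be constant and $\psi'=1$. On a component of $O$, the solution follows a stroke. The component is bounded, because the stroke is bounded and $s=\psi-f(\xi)$. At its endpoints $\cos\psi=0$, so the whole stroke is traversed. By regularity, $\psi$ gains $\pi$.

Since $\psi$ is continuous, only finitely many components meet any bounded interval. The complement of $O$ is thus discrete. At each of its points, the value of $\psi$ determines the types of the incoming and outgoing strokes, and whether $\xi$ is their right or left end. By the first paragraph, both strokes are determined. At a point of $O$, the current stroke is determined as well. This proves (i). Solutions through points with $\psi=\pm\frac\pi2$ give the existence in (ii).

Strokes do not cross and do not share ends, so $b_+$ is strictly decreasing. Let $0<b<b_+(p)$. Near $b$, the forward stroke with right end $b$ lies above the one through $(0,p)$. It therefore cannot reach $-\frac\pi2$ in $[0,b)$, and so it is defined at $0$. Thus the range of $b_+$ is an interval with infimum $0$, and $b_+$ is continuous. The same argument applies to $b_-$. ∎

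*Proof of Proposition 1.* We first assume A3, so that $f$ is given by (7).

**1) Uniqueness.** Almost surely, arbitrarily far out in both directions, there are unit intervals on which $f$ rises by more than $\pi$, and others on which it falls by more than $\pi$. No forward stroke spans an interval of the first kind, and no backward stroke spans one of the second kind. So all strokes are bounded.

The forward stroke through a fixed point is a diffusion with scale density

$$\tan\big(\tfrac p2+\tfrac\pi4\big)^{-2/\varepsilon^2}\,e^{-2\nu p/\varepsilon}.$$

This function is integrable near $-\frac\pi2$ exactly when $\varepsilon^2>2$. If $\varepsilon^2\le2$, then a.s. all forward strokes through rational points tend to $\frac\pi2$ at their right ends. Every forward stroke lies above one of these at some rational $\xi$. As it cannot cross that stroke, it cannot tend to $-\frac\pi2$ at its right end. Applying this to $f$, $-f$, $\tilde f$ and $-\tilde f$ shows that $f$ is a.s. regular. Lemma 1 gives uniqueness.

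**2) Nonuniqueness.** Let $\varepsilon^2>2$. For some $M$, the forward stroke through $(0,0)$ reaches $-\frac\pi2$ in $(0,M)$ with positive probability. The corresponding events for the points $(kM,0)$ are independent. So a.s. some forward stroke tends to $-\frac\pi2$ at its right end $b$. It gives a solution that arrives at $b$ from the left at time $s_0=-\frac\pi2-f(b)$.

Now take any solution of $\xi'=\cos(s+f(\max\{\xi,b\}))$ with $\xi(s_0)=b$. For $s\in(s_0-\pi,s_0)$ and $\xi\le b$, the right-hand side is negative. Hence this solution satisfies $\xi\ge b$ on that time interval. It is a second solution of (1) through $(s_0,b)$.

**3) General trend.** By the Cameron–Martin theorem, the law of $F-F(0)$ on any interval $[-X,X]$ is equivalent to that of $\sigma B$. Uniqueness is a local property, so it carries over from part 1. ∎

### 6.2 Proof of Theorem 1

The proof has four parts. We show that $H$ is smooth, study the crossings of the turning maps, pass to the period map, and finally remove A3, which we assume in the first three parts.

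**1) Smoothness.** Put

$$m=\frac{p+q}2,\qquad\theta=\frac{p-q}2,\qquad\alpha=\frac2{\sec p+\sec q}.$$

By (2), the variable $m$ has no noise, and $\mathrm dm=\mathrm d\xi/\alpha$. The operator in (8) is the generator of the pair $(p,q)$. After multiplication by $\alpha$, equation (8) reads

$$H_m+(\tan m\tan\theta+\varepsilon\nu\alpha)H_\theta+\tfrac{\varepsilon^2}2\alpha H_{\theta\theta}=0. \tag{11}$$

This equation is parabolic, with $m$ as time. By the strong Markov property, on every closed $(m,\theta)$-rectangle in $J^2$ the function $H$ is the mean of its boundary values under the exit distribution. By Section 2.2, it is a smooth solution.

**2) Crossings.** The maps $r$ and $\ell$ depend on the increments of $W$ on opposite half-lines, so they are independent. By (3), (4) and the continuity of $H$,

$$\begin{aligned}\mathbb P(r(p)>q)&=H(p,q),\\ \mathbb P(r^{-1}(q)>p)&=1-H(p,q),\\ \mathbb P(\ell(p)>q)&=1-H(-p,-q).\end{aligned} \tag{12}$$

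By Lemma 2 (Section 6.5), the maps $r,\ell,r^{-1},\ell^{-1}$ a.s. have derivative zero almost everywhere.

Condition on $r$, and apply Lemma 3 (Section 6.5) with $g=r$ on $\{r>-\frac\pi2\}$ and $h=\ell$. Almost surely, every zero of $\ell-r$ is an upcrossing or a downcrossing. The upcrossings have the conditional intensity

$$\partial_1H(-p,-r(p))\,\mathrm dp. \tag{13}$$

They therefore a.s. avoid the Lebesgue null set on which $r'=0$ fails.

Next, condition on $\ell$, and apply Lemma 3 with $g=\ell^{-1}$ on $\{\ell^{-1}<\frac\pi2\}$ and $h=r^{-1}$. If $p$ is an upcrossing of $\ell-r$, then $q=r(p)$ is an upcrossing of $r^{-1}-\ell^{-1}$. So a.s. $(\ell^{-1})'(q)=0$ at all these points. Both return maps thus have derivative zero at every attracting cycle through $0$.

By stationarity, the same holds a.s. with $0$ replaced by any rational $z$. Every cycle has a rational point in the interior of its range. So there are countably many cycles, and the above applies to all of them.

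**3) The period map.** A cycle with an end $b$ turns there at times congruent to $\frac\pi2-f(b)$ modulo $\pi$. The ends do not depend on $F_0$, which is independent of $W$ and has no atoms. So a.s. no cycle turns at $s=0$.

Let $\xi^*$ be the position of a cycle at $s=0$, and suppose that it lies on the forward stroke. Label nearby forward strokes by their phase $p$ at a rational point $z$ inside the cycle. Let $S(\xi,p)$ be the time at which such a stroke passes $\xi$, with the multiple of $2\pi$ fixed by the cycle. By Section 2.3, the equation $S(\xi,p)=0$ defines a $\mathcal C^1$ diffeomorphism $\xi\mapsto p$ near $\xi^*$. It conjugates the period map to $\ell^{-1}\circ r$. If $\xi^*$ lies on the backward stroke, we obtain $r\circ\ell^{-1}$ instead.

Thus every zero of $L_\omega'(x)=x-P(x)$ is isolated and is a sign change, and $P'=0$ at the attracting ones. The zero set is closed, so (i) and (ii) follow. A bounded, nonconstant solution of (6) is strictly monotone. Its limit is a fixed point that is not repelling, and hence a local minimum. This gives (iii).

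**4) General trend.** Since $|\dot x|\le\sqrt\omega$, the restriction of $P$ to a bounded interval depends only on $F$ on a bounded interval. Statements (i) and (ii) therefore carry over to every $G\in\mathcal C^1$ by the Cameron–Martin theorem. Statement (iii) follows from them as before. ∎

### 6.3 Proof of Theorem 2

We first count the attracting cycles through one point and then convert this count into a density. The last part shows that the density is positive.

**1) Cycles through a point.** By (12), the variable $r(p)$ has the density $|\partial_2H(p,\cdot)|$ on $J$. Averaging (13) over $r$ gives, for Borel $\phi\ge0$,

$$\mathbb E\sum\phi\big(p(0),q(0)\big)=\iint_{J^2}\phi\,n\,\mathrm dp\,\mathrm dq,\qquad n(p,q)=|\partial_2H(p,q)|\,\partial_1H(-p,-q). \tag{14}$$

The sum runs over the attracting cycles with $0$ in the interior of their range.

**2) The density.** On a cycle with range $[a,b]$, the function $m(\xi)$ increases strictly from $-\frac\pi2$ to $\frac\pi2$. We call its zero $c$ the center of the cycle. Let $\lambda\in[0,\infty]$ be the mean number of attracting cycles with center in $[0,1)$. For a continuous $\eta:J^2\to[0,1]$ with compact support, let $\lambda_\eta$ be the same mean with each cycle weighted by $\eta(p(c),q(c))$.

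Take continuous probability densities $\chi_j$ supported in $[-\frac1j,\frac1j]$, and put $\phi_j=\eta\,\chi_j(m)/\alpha$. Since $\mathrm dm=\mathrm d\xi/\alpha$, every cycle satisfies

$$Y_j:=\int_a^b\phi_j\big(p(\xi),q(\xi)\big)\,\mathrm d\xi\le1,\qquad Y_j\to\eta\big(p(c),q(c)\big).$$

Cut this integral at the integers and shift each piece to $[0,1)$. Stationarity and (14) give

$$\mathbb E\sum_{c\in[0,1)}Y_j=\iint\phi_j\,n\,\mathrm dp\,\mathrm dq\;\longrightarrow\;I_\eta:=2\int_J(\eta n)(p,-p)\,\frac{\mathrm dp}{\cos p}.$$

Here we used $\mathrm dp\,\mathrm dq=2\,\mathrm dm\,\mathrm d\theta$, and $\alpha=\cos p$ on $\{m=0\}$. Fatou's lemma and $Y_j\le1$ yield $\lambda_\eta\le I_\eta\le\lambda$. Letting $\eta\uparrow1$, we obtain

$$\lambda=2\int_Jn(p,-p)\,\frac{\mathrm dp}{\cos p}. \tag{15}$$

By Lemma 4 (Section 6.5), the integrand is at most

$$C\varepsilon^{-2}(\cos p)^{-1/2}e^{-|p|/(3\varepsilon)}, \tag{16}$$

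so $\lambda<\infty$.

The numbers of centers in the intervals $[k,k+1)$ are shifts of one function of the increments of $W$. They form a stationary ergodic sequence, so the centers a.s. have density $\lambda$ on each half-line. Each attracting cycle gives one local minimum of $L_\omega$, namely its position at time $0$. In the variable $\xi$, this position is within distance $\pi$ of the center. Returning to $x$ gives $\rho=\sqrt\omega\,\lambda$, which is (9).

**3) Positivity.** The function $v=\partial_1H$ is nonnegative and solves (8) with the additional term $v\sec p\tan p$. Suppose that it vanishes at a point with $m=0$. By the strong maximum principle [17, Chapter 2], it then vanishes on the triangle $\{m>0\}$. By Lemma 1(iii), $H\to1$ as $p\to\frac\pi2$ for fixed $q$, so $H=1$ on this triangle. This contradicts $H\to0$ as $q\to\frac\pi2$ for fixed $p$. The same argument applies to $-\partial_2H$. Thus the integrand in (15) is positive. ∎

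### 6.4 Proof of Theorem 3

It suffices to consider sequences with $\varepsilon\to0$ and $\nu\to\bar\nu$. We find the limit of $H$ near the diagonal $p=q$ and then pass to the limit in (15).

**1) A Gaussian limit.** For $0\le\xi\le b_+$, Itô's formula gives

$$\sin p(\xi)=\sin p(0)+\xi+\varepsilon\int_0^\xi\cos p\,(\mathrm dW+\nu\,\mathrm d\xi')-\frac{\varepsilon^2}2\int_0^\xi\sin p\,\mathrm d\xi'. \tag{17}$$

The same identity holds for $q$, with the opposite sign of the third term.

Fix $m\in J$ and $z\in\mathbb R$, and start from $p=m+\varepsilon z$, $q=m-\varepsilon z$. The last two terms of (17) tend to zero in probability, uniformly for $\xi\le\min\{b_+,3\}$. Hence $b_+\to1-\sin m$, and $\cos p(\xi)\,\mathbf 1_{\xi<b_+}$ tends to

$$k_m(\xi)=\sqrt{\max\{1-(\sin m+\xi)^2,\,0\}}$$

in $L^2(0,3)$, both in probability. The same holds for $q$. Evaluating (17) at the right ends gives

$$b_\pm=1-\sin m\mp\varepsilon(z\cos m+Z_m)+o(\varepsilon),\qquad Z_m=\int_0^3k_m\,(\mathrm dW+\bar\nu\,\mathrm d\xi),$$

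in probability. Since $Z_m$ is a nondegenerate Gaussian variable,

$$V^\varepsilon(m,z):=H(m+\varepsilon z,m-\varepsilon z)\to\mathbb P(-Z_m<z\cos m).$$

The variable $Z_0$ has mean $\pi\bar\nu/4$ and variance $2/3$. Let $\varphi$ be the density of $-Z_0$.

**2) Derivatives.** By (11),

$$V^\varepsilon_m+\Big(\tan m\,\frac{\tan\varepsilon z}\varepsilon+\nu\alpha\Big)V^\varepsilon_z+\frac\alpha2V^\varepsilon_{zz}=0.$$

On compact subsets of $J\times\mathbb R$, the interior estimate applies uniformly for small $\varepsilon$. So the first derivatives of $V^\varepsilon$ converge. Since $\partial_1H=\frac12(V^\varepsilon_m+V^\varepsilon_z/\varepsilon)$ and $\partial_2H=\frac12(V^\varepsilon_m-V^\varepsilon_z/\varepsilon)$, we get

$$\varepsilon\,|\partial_2H(\varepsilon z,-\varepsilon z)|\to\tfrac12\varphi(z),\qquad\varepsilon\,\partial_1H(-\varepsilon z,\varepsilon z)\to\tfrac12\varphi(-z).$$

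**3) The integral.** Multiply (15) by $\varepsilon$. By (16), the range $|p|>1$ contributes at most $C\varepsilon^{-1}e^{-1/(3\varepsilon)}$, which tends to zero. On $|p|\le1$, substitute $p=\varepsilon z$. The new integrand is bounded by $Ce^{-|z|/3}$, so

$$\varepsilon\lambda\to\frac12\int_{\mathbb R}\varphi(z)\varphi(-z)\,\mathrm dz.$$

The integral is the value at $0$ of the normal density with mean $-\pi\bar\nu/2$ and variance $4/3$. Hence

$$\varepsilon\lambda\to\sqrt{\frac3{32\pi}}\;e^{-3\pi^2\bar\nu^2/32}.$$

With $\rho=\sqrt\omega\,\lambda$ and (7), this is (10). ∎

### 6.5 Auxiliary Lemmas

**Lemma 2 (the turning maps are singular).** Let $f$ be given by (7) with $0<\varepsilon^2\le2$. Almost surely, $r$ and $r^{-1}$ have derivative zero almost everywhere. The same holds for $\ell$ and $\ell^{-1}$.

*Proof.* Consider a stroke that is defined at $0$ and has right end $b$. Let $y(\xi)$ be its distance from $\frac\pi2$, and put

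$$\Theta(\xi)=\int_0^\xi y^{-2}\,\mathrm d\xi',\qquad\Lambda(\xi)=\log\frac1{b-\xi}.$$

We call the stroke *typical* if, as $\xi\uparrow b$,

$$\log\frac1y\sim\frac\Lambda2\qquad\text{and}\qquad\Theta\sim\frac\Lambda{2+\varepsilon^2}. \tag{18}$$

The forward stroke through a fixed point $(0,p)$ is a.s. typical. Indeed, by Itô's formula,

$$\mathrm d\log y=-\Big(\frac y{\sin y}+\varepsilon\nu y+\frac{\varepsilon^2}2\Big)\mathrm d\Theta-\frac\varepsilon y\,\mathrm dW.$$

The bracket tends to $1+\varepsilon^2/2$, and the stochastic integral has quadratic variation $\varepsilon^2\Theta$. If $\Theta$ stayed bounded, both integrals would converge, which contradicts $y\to0$. So $\Theta\to\infty$, and the law of large numbers for continuous local martingales gives

$$\log y=-\big(1+\tfrac{\varepsilon^2}2+o(1)\big)\Theta.$$

Consequently $b-\xi=\int_{\Theta(\xi)}^\infty y^2\,\mathrm d\Theta=e^{-(2+\varepsilon^2+o(1))\Theta(\xi)}$, which proves (18). The same holds for backward strokes. By Fubini's theorem, the sets $E_+,E_-\subset J$ of initial phases of typical forward and backward strokes a.s. have full measure.

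A forward and a backward stroke with the same right end cannot both be typical. To see this, let $y$ and $w$ be their distances from $\frac\pi2$. The function $f$ cancels in the sum, so

$$(y+w)'=-\frac1{\sin y}-\frac1{\sin w}=-\big(1+o(1)\big)\frac{y+w}{yw}.$$

If both strokes were typical, we would obtain

$$\frac\Lambda2\sim\log\frac1{y+w}\sim\int_0^\xi\frac{\mathrm d\xi'}{yw}\le\frac12\int_0^\xi\big(y^{-2}+w^{-2}\big)\mathrm d\xi'\sim\frac\Lambda{2+\varepsilon^2}.$$

This is impossible for $\varepsilon>0$.

Hence $r(E_+)$ is disjoint from $E_-$ and has measure zero. Since $r$ is continuous and monotone, $\int_{E_+}r'\le|r(E_+)|=0$. Exchanging the two types of stroke gives the claim for $r^{-1}$, and (4) gives it for $\ell$ and $\ell^{-1}$. ∎

**Lemma 3 (a Rice formula for singular functions).** Let $J_0\subset J$ be an open interval. Let $g:J_0\to J$ be deterministic, continuous and nondecreasing, with $g'=0$ almost everywhere. Let $h$ be a random continuous nondecreasing function on $J_0$ such that $Q(p,q)=\mathbb P(h(p)>q)$ is $\mathcal C^1$ on $J_0\times J$. Then a.s. every zero of $h-g$ is an upcrossing or a downcrossing. The mean number of upcrossings in a Borel set $E\subset J_0$ is

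$$\int_E\partial_1Q(p,g(p))\,\mathrm dp.$$

*Proof.* It suffices to treat a compact interval $E$. Let $C$ bound $|\nabla Q|$ on $E\times g(E)$. Divide $E$ into $2^j$ cells $I=[p,p']$ of length $\delta$, and put $\Delta_I=g(p')-g(p)$. Since $Q$ is continuous, a.s. no value of $h$ at a grid point equals a value of $g$ at a grid point.

Let $U_j$ count the cells on which $h-g$ is negative at $p$ and positive at $p'$, and $D_j$ those with the opposite signs. Both counts are nondecreasing in $j$, and $|U_j-D_j|\le1$. Let $R_j$ count the cells with

$$h(p)<g(p)<h(p')<g(p')\qquad\text{or}\qquad g(p)<h(p)<g(p')<h(p'). \tag{19}$$

By monotonicity, every cell that contains a zero is counted by $U_j$, $D_j$ or $R_j$.

Each event in (19) requires $h$ to pass a fixed level within $I$, which has probability at most $C\delta$. It also requires $h(p')$ or $h(p)$, respectively, to lie in $g(I)$, which has probability at most $C\Delta_I$. Let $I(p)$ be the cell that contains $p$. Then

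$$\mathbb ER_j\le2C\sum_I\min\{\delta,\Delta_I\}=2C\int_E\min\Big\{1,\frac{\Delta_{I(p)}}\delta\Big\}\,\mathrm dp\to0,$$

by dominated convergence and because $g'=0$ almost everywhere.

The event $h(p)<g(p)<h(p')$ is the disjoint union of the event counted by $U_j$ and the first event in (19). Therefore

$$\mathbb EU_j=\sum_I\big(Q(p',g(p))-Q(p,g(p))\big)+o(1)\to\int_E\partial_1Q(p,g(p))\,\mathrm dp.$$

The monotone limits $U_\infty$ and $D_\infty$ are thus a.s. finite. By Fatou's lemma, $\liminf R_j=0$ a.s. Any finite set of zeros is eventually separated by the grid, so there are at most $U_\infty+D_\infty$ zeros in $E$.

As the zeros are finite in number, $U_\infty$ and $D_\infty$ are exactly the numbers of upcrossings and downcrossings. Hence there are no other zeros. The formula follows by monotone convergence. ∎

**Lemma 4 (a gradient bound).** For every $\nu_0$ there is a constant $C$ such that

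$$|\nabla H(p,-p)|\le C\varepsilon^{-1}(\cos p)^{1/4}e^{-|p|/(6\varepsilon)}$$

for all $p\in J$, $0<\varepsilon^2\le2$ and $|\nu|\le\nu_0$.

*Proof.* Exchanging $p$ and $q$ and replacing $\nu$ by $-\nu$ turns $H$ into $1-H$. So it suffices to consider a point $(\theta_0,-\theta_0)$ with $\theta_0\ge0$. Put $\gamma=\cos\theta_0$. All constants below depend only on $\nu_0$.

**1) Rescaling.** For $|m|\le\gamma/10$, let $D(m)=\arcsin(\sin\theta_0/\cos m)$. Then

$$D\ge\theta_0,\qquad0.99\gamma\le\cos D\le\gamma,\qquad D'=\tan m\tan D,\qquad|D'|\le\tfrac19.$$

Consider the region $\mathcal R$ given by

$$m=\gamma t,\qquad\theta=D(\gamma t)+\varepsilon\gamma\zeta,\qquad|t|,|\zeta|\le\tfrac1{10}.$$

In $\mathcal R$, the numbers $p$, $-q$ and $\theta$ are within $\gamma/3$ of $\theta_0$. So $\mathcal R\subset J^2$, and $\cos p$, $\cos q$, $\cos\theta$ and $\alpha$ lie in $[\gamma/2,2\gamma]$. By (11), the function $U(t,\zeta)=1-H$ solves

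$$U_t+\Big(\frac{\tan\gamma t}\gamma\cdot\frac{\sin\varepsilon\gamma\zeta}{\varepsilon\gamma}\cdot\frac{\gamma^2}{\cos\theta\cos D}+\nu\alpha\Big)U_\zeta+\frac\alpha{2\gamma}U_{\zeta\zeta}=0.$$

The first derivatives of $p,q,\theta,D$ with respect to $(t,\zeta)$ are bounded by $C\gamma$. Hence the coefficients are uniformly bounded and Lipschitz, and $\alpha/(2\gamma)\ge\frac14$. The interior estimate gives

$$|\nabla H(\theta_0,-\theta_0)|\le\frac C{\varepsilon\gamma}\,\sup_{\mathcal R}(1-H). \tag{20}$$

We now bound $1-H=\mathbb P(b_+\ge b_-)$ on $\mathcal R$ in two ways.

**2) First bound.** We claim that $1-H\le Ce^{-\theta_0/\varepsilon}$. Since $\theta\ge\theta_0-\varepsilon/10$ in $\mathcal R$, we may assume $\theta>0$. Put

$$\Delta=\sin p-\sin q=2\cos m\sin\theta\ge\theta,\qquad\xi_0=1-\tfrac12(\sin p+\sin q)\in(0,2).$$

If $b_+\ge b_-$, then $b_+\ge\xi_0$ or $b_-\le\xi_0$. In either case, (17) shows that one of the stopped martingales $\int\cos p\,\mathrm dW$ and $\int\cos q\,\mathrm dW$ has modulus at least $\Delta/(2\varepsilon)-\varepsilon-2|\nu|$ somewhere in $[0,2]$. Their quadratic variations on this interval are at most $2$, so their maxima have uniform Gaussian tails. The probability is thus at most $Ce^{-\Delta/\varepsilon}$, which proves the claim.

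**3) Second bound.** We claim that $1-H\le C\gamma^{3/2}$. We may assume that $\gamma$ is small, so that $p>0>q$ in $\mathcal R$. Put $\xi_1=\gamma^{1/5}$, and let $Y=1-\sin p$ along the forward stroke. Then $Y(0)\le4\gamma^2$ and $Y\le2$. For $\nu=0$, the drift of $Y^{9/10}$ is

$$-\tfrac9{10}\,Y^{-1/10}\Big(1+\tfrac{\varepsilon^2}2\big(\tfrac1{10}-\tfrac9{10}\sin p\big)\Big)\le-\tfrac1{10}.$$

Optional stopping gives $\mathbb Eb_+\le C\gamma^{9/5}$, and hence $\mathbb P(b_+>\xi_1)\le C\gamma^{8/5}$. For $|\nu|\le\nu_0$, each moment of the Girsanov density on $[0,1]$ is uniformly bounded. Hölder's inequality then yields $\mathbb P(b_+>\xi_1)\le C\gamma^{3/2}$.

If $b_-\le\xi_1$, then $\sin q$ rises by more than $1$ within $[0,\xi_1]$. For small $\gamma$, the drift terms in (17) contribute at most $\frac12$. The exponential martingale inequality gives

$$\mathbb P(b_-\le\xi_1)\le2e^{-1/(16\xi_1)}\le C\gamma^{3/2}.$$

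Since $b_+\ge b_-$ implies $b_+>\xi_1$ or $b_-\le\xi_1$, the claim follows.

The geometric mean of the two bounds, with weights $\frac16$ and $\frac56$, is $C\gamma^{5/4}e^{-\theta_0/(6\varepsilon)}$. Inserting it into (20) completes the proof. ∎
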